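# Near-Optimal Non-Convex Machine Unlearning via Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a model be trained so that later deletions cost much less than retraining? We answer this question for smooth non-convex losses, without the Polyak-Łojasiewicz inequality, when unlearning must reach an $\varepsilon$-stationary point of the retain loss. For losses of bounded range, we show that rehearsing simulated requests during training lets plain fine-tuning remove $f$ out of $n$ samples at an $O(f/n)$ fraction of the worst-case retraining cost. This holds at every precision, with one stored model and a constant training overhead. We then determine the optimal unlearning time for *every* distribution of requests, up to a logarithmic factor in time and a polynomial factor in the training budget. It is proportional to the distance from the request to the nearest of $N$ independent requests, where $N$ is set by that budget. The lower bound covers all training and unlearning algorithms, with unlimited memory. Finally, we show that the distribution cannot be ignored. For worst-case requests, improving on the error floor of trimmed gradient descent by more than a logarithmic factor requires either superpolynomial training or the full cost of retraining.

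## 1. Introduction

Training data often has to be withdrawn after a model is deployed, because its owner asks for it or because it turns out to be corrupt. Retraining after each request is rarely affordable, and machine unlearning looks for cheaper updates (Cao and Yang, 2015; Bourtoule et al., 2021). The simplest update is to fine-tune on the remaining data. Its cost depends on the starting point, which is chosen during training, before the request is known.

For strongly convex losses, the cost of unlearning has been studied in detail (Neel et al., 2021; Van Waerebeke et al., 2025, 2026). Allouah et al. (2024, 2025) proposed to design training with later unlearning in mind. Under the Polyak-Łojasiewicz (PL) inequality, their TrimGrad algorithm provides a good starting point for all retain sets at once. Much less is known for general non-convex losses. Certified methods concentrate on indistinguishability from retraining (Chien et al., 2024; Koloskova et al., 2025). The stationarity bound of Mu and Klabjan (2025) contains an error term of order $f/n$ unless most of training is redone. Gunn (2026) uses precomputation to predict the effect of deletions, under a stability assumption on the learning algorithm. To our knowledge, it has remained open how much the best training procedure can accelerate non-convex unlearning at arbitrary precision.

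**Contributions.** Let $T_0$ be the worst-case number of iterations needed to retrain from scratch. We introduce Rehearse, a training algorithm that fine-tunes on simulated requests, and prove three results for smooth losses of bounded range.

1. After at most $4T_0$ training iterations, fine-tuning a single stored model serves a request in $O(1+fT_0/(n-f))$ iterations (Theorem 1). For uniformly random requests, no algorithm with polynomial training does better by more than a constant factor, over a wide range of $f$ (Theorem 3(ii)).
2. For every request distribution, the optimal cost is obtained, up to a logarithm, by replacing $f$ with a nearest-neighbor distance between requests (Theorems 2 and 3(i)). This is our main result.
3. If the request distribution is unknown, unlearning costs $\Omega(T_0)$ slightly below the error floor of TrimGrad (Theorem 4).

Our tools have several precedents. Simulating unlearning during training was explored empirically by Duan et al. (2025). The single-model form of Rehearse is serial Reptile with unit step (Nichol et al., 2018), and its analysis adapts a telescoping argument for bounded losses due to Hazan et al. (2017). Blum and Srinivas (2025) relate warm starts to the clustering of *solutions*, whereas our bounds depend only on the requests. Our lower bounds use a variant of the chain function of Carmon et al. (2020). The new ingredients are a potential function for caches of models and a way to hide chains from training under an arbitrary request distribution.

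## 2. Problem Statement

Let $\ell_1,\dots,\ell_n\colon\mathbb R^d\to\mathbb R$ be the differentiable losses of the $n$ training samples. A *request* is a forget set $F\subset[n]$ of size $f$, where $1\le f<n$. Its *retain loss* is

$$\mathcal L_F(\theta):=\frac1{n-f}\sum_{i\notin F}\ell_i(\theta).$$

One *iteration* evaluates all losses and their gradients at one point. Other computation and memory are unrestricted. Requests follow a distribution $\mathcal D$.

**Definition 1** (Stationary retraining). *A $(Q,T)$-scheme is a pair of randomized algorithms. The training algorithm uses at most $Q$ iterations and may store anything. The unlearning algorithm receives the stored state and an independent request $F\sim\mathcal D$, uses at most $T$ iterations, and outputs $\hat\theta$. The scheme succeeds if $\|\nabla\mathcal L_F(\hat\theta)\|\le\varepsilon$.*

This is the non-convex counterpart of approximate retraining (Allouah et al., 2024). Under the $\mu$-PL inequality, success implies excess retain loss at most $\varepsilon^2/(2\mu)$. Like theirs, the criterion concerns utility, so our upper bounds are not privacy certificates. Our lower bounds also apply to exact and certified methods that meet this criterion.

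**Assumption 1.** *For every $F$ in the support of $\mathcal D$, the gradient $\nabla\mathcal L_F$ is $L$-Lipschitz, and $\mathcal L_F(\theta_0)-\inf\mathcal L_F\le\Delta$ at the initial model $\theta_0$.*

**Assumption 2** (Bounded range). *We have $|\ell_i(\theta)-\ell_j(\theta)|\le M$ for all $\theta$ and all samples $i,j$ that are each retained by some request in the support of $\mathcal D$.*

We use the notation

$$T_0:=\frac{L\Delta}{\varepsilon^2},\qquad \kappa:=\frac{M}{n-f},\qquad \tau:=\frac{L\kappa}{\varepsilon^2}.$$

Retraining by gradient descent (GD) takes $O(T_0)$ iterations, which is optimal in high dimension (Carmon et al., 2020). A loss with values in $[0,M]$, plus weight decay, satisfies Assumption 2 and allows $\Delta=M$ at $\theta_0=0$. In that case $\tau=T_0/(n-f)$ is one sample's share of the retraining cost.

**Sensitivity of naive training.** A deletion changes the loss only slightly, but it can tip the model out of a flat region and into a long descent.

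**Proposition 1.** *Let $n$ be even and $f$ be odd, and fix $L,\Delta,M>0$. For every sufficiently small $\varepsilon$, there are losses on $\mathbb R$ that satisfy Assumptions 1 and 2 for every $\mathcal D$ and have the following property. After GD on the full data, GD fine-tuning with step size $1/L$ needs at least $T_0/48$ iterations on every request.*

## 3. Robust Training with Rehearse

We make such descents happen during training. The algorithm draws a simulated request, serves it by fine-tuning, and keeps the result. A long descent for one request also lowers the best available loss for all similar requests. Long descents therefore cannot remain likely for many rounds.

---

**Algorithm 1** Rehearse

**Input:** initial model $\theta_0$, rehearsal distribution $\mathcal D'$, integers $T,J\ge1$.

*Training.* Set the cache to $\{\theta_0\}$ and draw $J'$ uniformly from $\{0,\dots,J-1\}$. Repeat $J'$ times:

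1. Draw $F\sim\mathcal D'$ and select the cached model with the smallest $\mathcal L_F$.
2. From this model, run $T$ steps of GD on $\mathcal L_F$ with step size $1/L$.
3. Add the final model and its $n$ loss values to the cache.

*Unlearning.* Given the true request, select a cached model and fine-tune it in the same way. Among the $T$ iterates whose gradients were evaluated, return the one with the smallest gradient norm.

---

In the *single-model variant*, the final model in step 3 replaces the cache. In the general version, selection needs no iterations, because the loss values are stored.

The rehearsal distribution need not be exact. For the general version, we only require $\mathcal D'(F)\ge p\,\mathcal D(F)$ for all $F$ and some $p>0$. For example, suppose that one of $m$ data sources is corrupt and will be deleted, but the trainer does not know which. Rehearsing all $m$ possibilities gives $p=1/m$. The corrupt losses may then be arbitrary, since Assumptions 1 and 2 do not involve them.

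## 4. Theoretical Analysis

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. All proofs are in Appendix A.

**Fast fine-tuning.** We begin with the single-model variant.

**Theorem 1.** *Let Assumptions 1 and 2 hold. With $\mathcal D'=\mathcal D$, $T=\lceil8\tau f\rceil$ and $J=\lceil4T_0/T\rceil$, single-model Rehearse uses at most $4T_0$ training iterations, and*

$$\mathbb E\|\nabla\mathcal L_F(\hat\theta)\|^2\le\varepsilon^2 .$$

There is no error floor, and there is no assumption on gradient heterogeneity. With more training, the size $f$ can be replaced by a smaller quantity. For independent $F,F_1,\dots,F_N\sim\mathcal D$, define the *novelty* of the request $F$ as

$$\nu_N:=\min_{1\le j\le N}|F\setminus F_j|\in\{0,\dots,f\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal D'\ge p\,\mathcal D$. For $N\ge1$, $D\ge0$ and $\delta\in(0,1)$, set*

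$$T=\max\{1,\lceil8\tau D\rceil\},\qquad J=\left\lceil\frac{4NT_0}{p\delta T}\right\rceil .$$

*Then Rehearse uses at most $1+8NT_0/(p\delta)$ training iterations and fails with probability at most $\Pr[\nu_N>D]+\delta$.*

For instance, suppose that each request consists of one of $m$ data sources together with $s$ further samples. Then $\Pr[\nu_N>s]\le m/N$. Unlearning costs $O(1+\tau s)$ iterations, however large the sources are.

The underlying bound, Lemma 1, holds for any fine-tuning procedure. Appendix A.1 uses it to also bound the retain loss, both under the PL inequality and relative to retraining from scratch.

**Optimality for every distribution.** The next theorem allows the trainer to know $\mathcal D$ completely.

**Theorem 3.** *Let $Q\ge1$ and $\Delta\ge f\kappa$. For every $(Q,T)$-scheme, each of the following statements holds on some losses, in sufficiently high dimension, that satisfy Assumptions 1 and 2.*

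*(i) Let $\mathcal D$ be any distribution, $\delta\in(0,1)$, $N\ge6Q/\delta$ and $1\le D\le f$. If*

$$T+1\le \frac{c\,\tau D}{\ln N},$$

*then the scheme fails with probability at least $\Pr[\nu_N\ge D]-\delta$.*

*(ii) Let $\mathcal D$ be uniform, let $\lambda:=1+\ln Q/\ln(n/f)$, and suppose $C\lambda\le f\le n/2$. If $T+1\le c\,\tau f/\lambda$, then the scheme fails with probability at least $9/10$. Moreover, the per-sample gradients have variance at most $C\lambda n^2\varepsilon^2/f$, at every model and on every subset of the data.*

Theorems 2 and 3(i) bound the failure probability from both sides by the tail of $\nu_N$. For $p=1$, they differ by a factor $O(\ln N)$ in unlearning time and a factor $O(T_0/\delta^2)$ in training budget. In this sense, **the optimal unlearning time is $\tau\nu_N$ for every request distribution.**

For uniform requests, the logarithm often disappears. Suppose $\Delta=M$, $CT_0\le Q\le n^{O(1)}$ and $C\lambda\le f\le n^{0.99}$. Then $\lambda=O(1)$, so the optimal time is $\Theta(fT_0/n)$ whenever this quantity exceeds a constant.

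Part (ii) also shows that bounded gradient variance cannot replace Assumption 2. If the variance on the full data is at most $\zeta^2$, a uniform request changes the gradient at a fixed model by $O(\zeta\sqrt f/n)$ in root mean square. No unlearning is needed when $\varepsilon$ is well above this value. Once $\varepsilon\le c\,\zeta\sqrt{f/\lambda}/n$, part (ii) with $M=(n-f)\Delta/f$ gives a lower bound of order $T_0/\lambda$.

**Worst-case requests.** Allouah et al. (2024) train against the worst-case retain set. Suppose that the retained gradients have variance at most $\zeta^2$ and that $f\le n/3$. Even without the PL inequality, their analysis shows that some TrimGrad iterate has squared retain gradient $O(f\zeta^2/n+L\Delta/Q)$. If the gradients are stored, this precision needs no unlearning iterations. Slightly below this floor, no training procedure helps.

**Theorem 4.** *Let $f\le n/2$, $Q\ge1$ and $T+1\le cT_0$, and suppose that*

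$$\ln(2Q)\le c\min\left\{f,\ \tau f,\ \frac{f\zeta^2}{n\varepsilon^2}\right\}.$$

*For every $(Q,T)$-scheme whose trainer is not told the request distribution, there are losses and a fixed request $F$ on which it fails with probability at least $9/10$. The losses satisfy Assumptions 1 and 2 for this request, and the retained gradients have variance at most $\zeta^2$.*

Knowing the request distribution can therefore change the cost of unlearning from order $T_0$ to order $\tau f$.

## 5. Conclusion

For smooth non-convex losses of bounded range, suitable training makes the cost of unlearning proportional to the novelty of the request. Gradient descent on rehearsed requests attains this cost, and no other scheme improves on it by more than the factors stated after Theorem 3. The gain can disappear if either the range is unbounded or the request distribution is unknown.

We do not know whether the logarithm in Theorem 3(i) is necessary. We also count only full-batch iterations and have not evaluated Rehearse empirically. Obtaining a similar speed-up together with a privacy certificate would require additional ideas, since the cached models depend on the forget data.

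## A. Proofs

### A.1. Naive Training and Upper Bounds

**Proof of Proposition 1.** Let $\beta=\min\{L,\Delta,M\}/4$ and $\rho=\Delta/(4\varepsilon)$. Let $h$ be an even function such that, on $[0,\infty)$, the function $-h'$ vanishes outside $[1,\rho+1]$, equals $2\varepsilon$ on $[2,\rho]$, and interpolates linearly in between. Choose signs $e_i\in\{\pm1\}$ that sum to zero, and set

$$\ell_i(\theta)=h(\theta)+e_i\beta\tanh\theta,\qquad\theta_0=0.$$

Then $\mathcal L_F=h+t_F\beta\tanh$. Since $n-f$ is odd, $1/(n-f)\le|t_F|\le1$. The range is at most $2\beta$, the initial gap is at most $\Delta/2+\beta$, and the smoothness constant is at most $2\varepsilon+\beta$. Both assumptions therefore hold for small $\varepsilon$.

The full loss is $h$, so training stays at $0$. By symmetry, assume $t_F<0$. For small $\varepsilon$, we have $-\mathcal L_F'>\varepsilon$ on $[0,\rho]$, so fine-tuning must cross this interval. Every step has length at most $1$, and every step taken from $[\rho/2,\rho]$ has length at most $3\varepsilon/L$. This takes at least $(\rho/2-1)L/(3\varepsilon)\ge T_0/48$ steps. ∎

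We use two facts below. First, let $F,F'$ be in the support of $\mathcal D$. Pairing the samples of $F\setminus F'$ with those of $F'\setminus F$ gives

$$|\mathcal L_F(\theta)-\mathcal L_{F'}(\theta)|\le\kappa|F\setminus F'|\quad\text{for all }\theta. \tag{1}$$

Second, define the *gain* $G$ of a fine-tuning run as its initial retain loss minus its final retain loss. A GD step decreases $\mathcal L_F$ by at least $\|\nabla\mathcal L_F\|^2/(2L)$. Hence

$$\|\nabla\mathcal L_F(\hat\theta)\|^2\le 2LG/T. \tag{2}$$

In the analysis, we continue training for all $J$ rounds. Let $G_j$ be the gain on a fresh request from $\mathcal D$ after $j$ rehearsals. The gain on the true request is distributed as $G_{J'}$.

**Proof of Theorem 1.** Let $\Phi(\theta)=\mathbb E_{F'\sim\mathcal D}[\mathcal L_{F'}(\theta)-\inf\mathcal L_{F'}]$. Then $\Phi\ge0$ and $\Phi(\theta_0)\le\Delta$. Applying (1) at both ends of a rehearsal with gain $G$ shows that $\Phi$ decreases by at least $G-2\kappa f$. Summing over the $J$ rehearsals gives

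$$\mathbb E\,G_{J'}\le\Delta/J+2\kappa f.$$

By (2),

$$\mathbb E\|\nabla\mathcal L_F(\hat\theta)\|^2\le\varepsilon^2\left(\frac{2T_0}{JT}+\frac{4\tau f}{T}\right)\le\varepsilon^2.$$

Training uses at most $(J-1)T\le4T_0$ iterations. ∎

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal D'\ge p\,\mathcal D$. Run Algorithm 1 with any randomized procedure in place of GD. The gain $G$ and the novelty $\nu_N$ of the true request satisfy, for every $N\ge1$,*

$$\mathbb E\,(G-2\kappa\nu_N)_+\le\frac{N\Delta}{pJ}.$$

*Proof.* Let $U_j(F)$ be the minimum of $\mathcal L_F$ over the cache after $j$ rehearsals. The cache only grows, so $U_{j+1}\le U_j$. By (1), $|U_j(F)-U_j(F')|\le\kappa|F\setminus F'|$ on the support of $\mathcal D$. For an independent $F'\sim\mathcal D$, define

$$\Phi_j=\mathbb E\big[U_j(F')-\inf\mathcal L_{F'}\big]\in[0,\Delta].$$

Suppose that rehearsal $j+1$ uses a request $F$ in the support of $\mathcal D$, has gain $G_j$, and produces $\theta^+$. Then

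$$U_{j+1}(F')\le\mathcal L_{F'}(\theta^+)\le U_j(F)-G_j+\kappa|F\setminus F'|\le U_j(F')-G_j+2\kappa|F\setminus F'|.$$

Thus $U_j(F')-U_{j+1}(F')\ge(G_j-2\kappa|F\setminus F'|)_+$. The left side is nonnegative for every rehearsal request, and $\mathcal D'\ge p\,\mathcal D$. Taking expectations with $F\sim\mathcal D$, we obtain

$$\Phi_j-\Phi_{j+1}\ge p\,\mathbb E\,(G_j-2\kappa|F\setminus F'|)_+\ge\frac pN\,\mathbb E\,(G_j-2\kappa\nu_N)_+.$$

The last step bounds a maximum of $N$ identically distributed nonnegative terms by their sum. Averaging over $j=0,\dots,J-1$ proves the claim. ∎

**Proof of Theorem 2.** By (2), failure implies $G>T\varepsilon^2/(2L)$. If $\nu_N\le D$, then $2\kappa\nu_N\le T\varepsilon^2/(4L)$. Lemma 1 and Markov's inequality give

$$\Pr[\text{failure},\ \nu_N\le D]\le\frac{N\Delta}{pJ}\cdot\frac{4L}{T\varepsilon^2}\le\delta.$$

A rehearsal uses $T+1\le2T$ iterations. Training therefore uses at most $1+2T(J-1)\le1+8NT_0/(p\delta)$ iterations. ∎

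**Consequences for the retain loss.** If the procedure in Lemma 1 is retraining from scratch, then $G$ is the excess loss of the best cached model over the retrained model. Its expectation is at most $2\kappa\,\mathbb E\nu_N+N\Delta/(pJ)$.

If the retain losses are $\mu$-PL, then $T$ steps of GD contract the excess loss by a factor $e^{-\mu T/L}$. A final excess loss above $\varepsilon'$ then forces $G>(e^{\mu T/L}-1)\varepsilon'$. For $D>0$, Lemma 1 shows that $T=\lceil(L/\mu)\ln(1+4\kappa D/\varepsilon')\rceil$ steps reach excess loss $\varepsilon'$, except with probability $\Pr[\nu_N>D]+N\Delta/(2pJ\kappa D)$.

### A.2. A Hidden Chain

Fix two smooth functions:

- a nonincreasing $\chi\colon[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$;
- a function $\phi\colon\mathbb R\to[0,4]$ with $0\le\phi'\le1$, such that $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$.

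Checking the cases $z<-1$, $|z|\le1$ and $z>1$ shows that

$$(z-u\phi'(z))(z-u)\ge(z-u)^2/2\qquad\text{for } z\in\mathbb R,\ 0<u\le1. \tag{3}$$

A *key of length $k$* is a random unit vector $s=k^{-1/2}\sum_{j\le k}e_{j,a_j}\in\mathbb R^{2k}$. Here the $e_{j,a}$ are the standard basis vectors, and the $a_j\in\{1,2\}$ are independent and uniform. Two keys within distance $1/4$ of the same point differ in at most $k/8$ positions. By Hoeffding's inequality,

$$\Pr[\|y-s\|\le1/4]\le e^{-k/4}\qquad\text{for every fixed }y. \tag{4}$$

For a sequence $s=(s_1,\dots,s_K)$ of independent keys and for $y=(y_1,\dots,y_K)$, define

$$h_1=\phi(\langle s_1,y_1\rangle),\qquad h_t=\chi(\|y_{t-1}-s_{t-1}\|)\,\phi(\langle s_t,y_t\rangle)\quad(2\le t\le K),\qquad H_s=-\sum_{t=1}^Kh_t.$$

**Lemma 2.** *The following statements hold.*

*(a) $-4K\le H_s\le0$, $\|\nabla H_s\|\le C\sqrt K$, and $\|\nabla^2H_s\|\le C$.*

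*(b) If $\|y+\nabla H_s(y)\|\le1/16$, then $\|y_K-s_K\|\le1/8$.*

*(c) Suppose an algorithm starts with information independent of $s$ and makes at most $K-1$ queries, each returning all $h_t$ and $\nabla h_t$ at one point. It outputs $y$ with $\|y_K-s_K\|\le1/4$ with probability at most $K^2e^{-k/4}$.*

*Proof.* (a) Each $h_t$ lies in $[0,4]$, and its gradient and Hessian are bounded by absolute constants. Each $y_t$ occurs in at most two terms.

(b) Suppose otherwise. Let $t$ be the first index for which $e:=y_t-s_t$ has norm above $1/8$, and let $z=\langle s_t,y_t\rangle$. The factor multiplying $\phi(z)$ in $h_t$ equals $1$. If $t<K$, then $\langle-\nabla_{y_t}h_{t+1},e\rangle\ge0$, because $\chi'\le0$ and $\phi\ge0$. By (3),

$$\langle y_t+\nabla_{y_t}H_s,\,e\rangle\ge\|y_t-zs_t\|^2+(z-\phi'(z))(z-1)\ge\|e\|^2/2.$$

Hence $\|y+\nabla H_s(y)\|\ge\|e\|/2>1/16$, a contradiction.

(c) Pad the run to $K-1$ queries and regard the output as query $K$. Consider a reference run in which query $t$ is answered with $h_{t+1},\dots,h_K$ replaced by zero. In this run, query $t$ is independent of $s_t,\dots,s_K$.

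By (4), except with probability $K^2e^{-k/4}$, every query $t$ satisfies $\|y_r-s_r\|>1/4$ for all $r\ge t$. On this event, the replaced terms do vanish near each query. The true run then equals the reference run, and its output is farther than $1/4$ from $s_K$. ∎

**Rescaling.** Both lower bounds use $K=T+1$ and $\theta_0=0$. We first construct normalized losses $\tilde\ell_i$ whose retain losses are $\Lambda$-smooth, for an absolute constant $\Lambda$. For a chosen $g>0$, we then set

$$\ell_i(\theta)=v\,\tilde\ell_i(g\theta/v),\qquad v=\Lambda g^2/L. \tag{5}$$

This multiplies values by $v$ and gradients by $g$, and it makes the retain losses $L$-smooth. The constructions are random. Averaging over them yields a fixed hard instance for each scheme.

### A.3. Proof of Theorem 3

We split the samples into blocks. Each possible restriction of the request to a block opens its own chain. Training can open only a few chains in each block, while a successful output must have reached the end of the correct chain in most blocks.

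**Construction.** Let $I_1,\dots,I_m$ be a partition of $[n]$, with $m\le f$ and empty blocks allowed. It may be random, but it is independent of the request. For each block $b$ and each subset $a\subseteq I_b$, draw an independent sequence $s^{b,a}$ of $K$ keys of length $k$. Set

$$g=\frac{32\varepsilon}{\sqrt m},\qquad W=\frac{\kappa}{2v}=\frac{m\tau}{2048\Lambda},\qquad\psi(z)=\sqrt{W^2+z^2}-W.$$

Our choices of $m$ will ensure that $K$ is at most a small constant times $m\tau$. In particular, $W\ge128\|\chi'\|_\infty K\ge4K$.

The variables are $x\in\mathbb R^n$ and one chain variable $y^b$ for each block. Let $\mathbf 1_a$ denote the indicator vector of $a$, and define

$$V_b=\tfrac12\|y^b\|^2+\sum_{a\subseteq I_b}\chi\!\left(\frac{\|x_{I_b}-W\mathbf 1_a\|}{W}\right)H_{s^{b,a}}(y^b),$$

$$\tilde\ell_i=(n-f)\big[\psi(x_i)-\psi(x_i-W)\big]+\sum_{j=1}^n\psi(x_j-W)+\sum_{b=1}^mV_b .$$

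For every request $F$, the normalized retain loss is

$$\tilde{\mathcal L}_F=\sum_{j=1}^n\psi\big(x_j-W\mathbf 1_F(j)\big)+\sum_{b=1}^mV_b. \tag{6}$$

Call the factors $\chi(\cdot)$ in $V_b$ *gates*. Within a block, they are supported on disjoint closed balls of radius $W/4$.

**The assumptions hold.** The function (6) is a sum over blocks with disjoint variables, and $0\le\psi''\le1/W$. By Lemma 2(a), its Hessian has norm at most $C(1+\sqrt K/W+K/W^2)$. Since $W\ge K\ge1$, this is bounded by an absolute constant $\Lambda$.

The initial gap is at most $fW+4Km\le2fW$. After rescaling, it is at most $2fWv=f\kappa\le\Delta$.

Only the first term of $\tilde\ell_i$ depends on $i$. Its absolute value is at most $(n-f)W$, so the rescaled range is at most $2(n-f)Wv=M$. Its gradient has norm at most $n-f$. The rescaled gradient variance on any subset of the data is therefore at most

$$(n-f)^2g^2\le1024\,n^2\varepsilon^2/m. \tag{7}$$

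**Success requires solving half of the blocks.** Say that an output *solves* block $b$ if $\|y^b_K-s^{b,F\cap I_b}_K\|\le1/8$. Success means $\|\nabla\tilde{\mathcal L}_F\|\le\sqrt m/32$. Hence at least $m/2$ blocks have gradient norm at most $1/16$.

Consider such a block. The gradient of $V_b$ in $x$ has norm at most $4K\|\chi'\|_\infty/W\le1/32$. The vector $(\psi'(x_j-W\mathbf 1_F(j)))_{j\in I_b}$ therefore has norm at most $3/32$. Since $z/W=\psi'(z)/\sqrt{1-\psi'(z)^2}$, it follows that

$$\|x_{I_b}-W\mathbf 1_{F\cap I_b}\|<W/8.$$

Thus the gate of $F\cap I_b$ equals $1$ and the other gates vanish. By Lemma 2(b), the block is solved.

**Unopened chains are rarely solved.** Whenever a training query lies in the closed ball of the gate $(b,a)$, reveal the entire sequence $s^{b,a}$ to the trainer. Together with the partition, the revealed sequences determine all answers. Let $A_b$ be the family of subsets revealed in block $b$. Then $|A_b|\le Q$, and $(I_b,A_b)$ is independent of $F$.

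Conditionally on the training transcript and on $F$, the unrevealed sequences remain independent and uniform. Suppose $F\cap I_b\notin A_b$, and give the unlearning algorithm every sequence except $s^{b,F\cap I_b}$. Each of its $T=K-1$ iterations can be simulated by one query to the remaining chain. By Lemma 2(c), it solves block $b$ with probability at most $\eta:=K^2e^{-k/4}$. We can make $\eta$ arbitrarily small by increasing $k$.

Let $E$ be any event determined by $F$ and by further independent requests. Markov's inequality, applied to the number of solved blocks, gives

$$\Pr[\text{success},\,E]\le2\eta+\frac2m\sum_{b=1}^m\Pr[F\cap I_b\in A_b,\ E]. \tag{8}$$

**Part (i).** Take $m=\max\{1,\lfloor D/(2\ln N)\rfloor\}$. Then $D/(4\ln N)\le m\le f$, so the hypothesis on $T$ gives the required bound on $K$. Assign each sample to an independent uniform block. Draw $F_1,\dots,F_N\sim\mathcal D$ independently of everything else, and let $E=\{\nu_N\ge D\}$.

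Say that block $b$ has a *collision* if $F_j\cap I_b=F\cap I_b$ for some $j$. On $E$, a collision requires $I_b$ to avoid one of $N$ sets, each of size at least $D$. Therefore

$$\Pr[\text{collision},\,E]\le N(1-1/m)^D\le1/N\le\delta/6.$$

The middle inequality is immediate if $m=1$, and otherwise follows from $D/m\ge2\ln N$.

Next, condition on the partition and on training, and let $\pi$ be the distribution of $F\cap I_b$. Then

$$\Pr[F\cap I_b\in A_b,\ \text{no collision}]=\sum_{a\in A_b}\pi(a)(1-\pi(a))^N\le Q/N\le\delta/6.$$

Choose $\eta\le\delta/6$. By (8), $\Pr[\text{success},E]\le\delta$. The failure probability is thus at least $\Pr[E]-\delta$.

**Part (ii).** Let $r=\lceil400\lambda\rceil\le f$ and $m=\lfloor f/r\rfloor$. Since $m\ge f/(802\lambda)$, the hypothesis on $T$ again gives the required bound on $K$. Use a fixed balanced partition, so that each block has at least $n/(2m)$ samples.

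The hypergeometric variable $|F\cap I_b|$ has mean at least $r/2$, and its variance is at most its mean. By Chebyshev's inequality, it is below $r/4$ with probability at most $8/r$. Any fixed set of size at least $r/4$ is contained in $F$ with probability at most $(f/n)^{r/4}$. Hence

$$\Pr[F\cap I_b\in A_b]\le8/r+Q(f/n)^{r/4}\le0.03.$$

Apply (8) with $E$ the sure event and $\eta\le0.02$. The success probability is at most $1/10$. The variance bound follows from (7). ∎

### A.4. Proof of Theorem 4

Here there is one long chain, whose entrance is opened by the hidden request.

**Construction.** Let $k_0=\lceil4\ln(40Q)\rceil$, which is at most $f$ by hypothesis. Set

$$r=\lfloor f/k_0\rfloor,\qquad\rho=\frac{n-f}{r}\le\frac{2k_0(n-f)}{f}.$$

Form $2k_0$ disjoint groups of $r$ samples, indexed by $(j,a)\in[k_0]\times\{1,2\}$. Draw a key $s_0=k_0^{-1/2}\sum_je_{j,a_j}$. The request $F$ consists of the groups $(j,a)$ with $a\ne a_j$, together with $f-k_0r$ fixed ungrouped samples. There are enough samples because $f\le n/2$.

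Independently, draw keys $s_1,\dots,s_K$ of length $k$. The variables are $y_0\in\mathbb R^{2k_0}$ and $y=(y_1,\dots,y_K)$. All normalized losses share the term

$$V=\tfrac12\|y_0\|^2+\tfrac12\|y\|^2-\chi(\|y_0-s_0\|)\,h_1-\sum_{t=2}^Kh_t.$$

A sample in group $(j,a)$ has the additional term $-\rho\,\phi(y_0[j,a])/\sqrt{k_0}$. Thus

$$\tilde{\mathcal L}_F=V-\frac1{\sqrt{k_0}}\sum_{j=1}^{k_0}\phi(y_0[j,a_j]).$$

Rescale by (5) with $g=16\varepsilon$, so that $v=256\Lambda\varepsilon^2/L$.

**The assumptions hold.** The Hessian of $\tilde{\mathcal L}_F$ is bounded by an absolute constant, as in Lemma 2(a). The last term of $\tilde{\mathcal L}_F$ is $1$-Lipschitz in $y_0$, so the normalized initial gap is at most $4K+1/2\le5K$. After rescaling, the hypotheses of the theorem give the following bounds.

- The initial gap is at most $5Kv\le\Delta$.
- The range is at most $4\rho v/\sqrt{k_0}\le2048\Lambda\sqrt{k_0}\,M/(\tau f)\le M$.
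- The retained gradient variance is at most $g^2\cdot\frac{k_0r}{n-f}\cdot\frac{\rho^2}{k_0}=256\varepsilon^2\rho\le\zeta^2$.

**Success requires reaching the end of the chain.** Let $e=y_0-s_0$. The derivative of the gate $\chi(\|e\|)$ contributes nonnegatively to $\langle\nabla_{y_0}\tilde{\mathcal L}_F,e\rangle$. Apply (3) with $u=k_0^{-1/2}$ to the coordinates $(j,a_j)$. The remaining coordinates contribute their squares, so

$$\langle\nabla_{y_0}\tilde{\mathcal L}_F,e\rangle\ge\|e\|^2/2.$$

Success means $\|\nabla\tilde{\mathcal L}_F\|\le1/16$, which implies $\|e\|\le1/8$. The gate then equals $1$, and Lemma 2(b) gives $\|y_K-s_K\|\le1/8$.

**Training does not find the chain.** Consider a modified experiment in which training queries are answered with all chain terms removed. These answers do not depend on any key. The real and modified experiments agree unless some training query has $\|y_t-s_t\|\le1/4$ for some $0\le t<K$. By (4), this has probability at most

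$$Qe^{-k_0/4}+QKe^{-k/4}\le1/40+QKe^{-k/4}.$$

In the modified experiment, the stored state, the request and $s_0$ are jointly independent of $s_1,\dots,s_K$. Given $s_0$, each unlearning iteration can be simulated by one query as in Lemma 2(c). The success probability in that experiment is therefore at most $K^2e^{-k/4}$.

Taking $k=\lceil4\ln(20K(Q+K))\rceil$ bounds the real success probability by $1/40+1/20<1/10$. ∎
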